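# Primal-Dual Stability in Convex Optimization under Bounded Modifications: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

We consider a slice convergent sequence of convex perturbation functions on arbitrary normed spaces, whose limit primal and dual problems are feasible. We give necessary and sufficient conditions for the primal functionals, the dual functionals and the closed value functions to converge, for this sequence and for all its uniformly bounded, slice convergent modifications. The conditions require no interior point, no closed range and no coercivity. When the decision space is complete they are strictly weaker than the assumptions of the stability theorem of Azé and Rahmouni. When it is not, that theorem is shown to need a further assumption. An optimal control problem with degenerate constraints illustrates the result.

## 1. Introduction and notations

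When a convex problem is approximated, one would like its dual to be approximated as well. Both problems are read from one perturbation function $F$ on a product $X\times U$. The question is whether convergence of $(F_n)$ to $F$ passes to the primal functionals $F_n(\cdot,0)$ and to the dual functionals $F_n^*(0,\cdot)$. For the slice topology, Azé and Rahmouni [4, Theorem 3.2] treat this question under two assumptions: a uniform interiority condition, and equi-coercivity of the primal functionals.

Related sufficient conditions, for sums and other operations, can be found in [12], [3], [11], [5], [15], [17], [13], [9] and [16]. Interiority relative to a subspace, in the spirit of [2], is used in [8] for the Attouch–Wets topology. Nonconvex problems in finite dimension are studied in [7]. An exact criterion of another kind, comparing the pointwise and epigraphical limits of a given sequence, is due to Salinetti and Wets [14]. To our knowledge, it has not been determined how far the qualification conditions of [4] can be weakened.

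A constant sequence is always stable, so no qualification is necessary for an individual sequence. However, an interiority condition on sublevel sets survives when every $F_n$ is changed by at most a fixed constant. We therefore ask which sequences are stable together with all their slice convergent modifications of this kind. The point of view is that of the weakest constraint qualification in nonlinear programming [10].

Theorem 3.1 answers this question in arbitrary normed spaces, assuming only that the two limit problems are feasible. The answer consists of a primal condition (P), its dual version (D), and a closure condition (C) which is automatic when $X$ is reflexive. Consequently, every sufficient condition for stability that is unaffected by bounded modifications implies ours. If (P) or (D) fails, some arbitrarily small modification is unstable.

Section 2 deals with the primal functionals and includes an optimal sum rule in reflexive spaces. The convex combination used in Lemma 2.2 comes from [3] and [4]. What is new is the form of the conditions, their necessity, and the treatment of the nonreflexive obstruction. Section 3 contains the main result. There we recover the theorem of [4] when $X$ is complete or the limit function is also qualified, and we show that without this proviso it fails in every incomplete $X$, for a suitable $U$. Section 4 presents a problem satisfying our conditions but neither assumption of [4], even relative to subspaces.

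All spaces are real. Products carry the maximum norm and duals the dual norm. The closed unit ball of $W$ is $B_W$. We write $i_E$ and $\sigma_E$ for the indicator and support functions of $E$, and
$$D(E,E')=\inf\{\|e-e'\|:e\in E,\ e'\in E'\}.$$
The set of proper closed convex functions on $W$ is $\Gamma_0(W)$. On a dual space, "closed" means weak\* closed and conjugates are taken on the predual. Sequences of points converge in norm. For $R>0$ we set
$$S_R(H)=[H\le R]\cap RB_W,\qquad\text{where } [H\le c]=\{w:H(w)\le c\}.$$

Given $(H_n)$ and $H$, a *recovery sequence* at $w$ is a sequence $w_n\to w$ with $\limsup H_n(w_n)\le H(w)$. Recovery sequences exist at every point if and only if $\operatorname{epi}H\subset\liminf\operatorname{epi}H_n$ [4, Lemma 1.1]. Note that the lower limit of convex sets is convex and norm closed.

In $\Gamma_0(W)$, *slice convergence* $H=\tau_S\text{-}\lim H_n$ means that $D(B,\operatorname{epi}H_n)\to D(B,\operatorname{epi}H)$ for every nonempty bounded convex set $B$. The dual slice topology $\tau_S^*$ is defined using weak\* compact convex sets. In particular, under slice convergence,
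$$D(B,\operatorname{epi}H)=0\quad\text{if $B$ is bounded, convex and meets infinitely many }\operatorname{epi}H_n. \tag{1}$$
We rely on the following known result ([6], [1]; see [4, Section 1]).

**Proposition 1.1.** *Let $W$ be a normed space and $H_n,H\in\Gamma_0(W)$. The following are equivalent:*

* *$H=\tau_S\text{-}\lim H_n$;*
* *$H^*=\tau_S^*\text{-}\lim H_n^*$;*
* *both $H$ and $H^*$ have recovery sequences at every point.*

**Lemma 1.2.** *Let $H_n\to H$ for $\tau_S$ (resp. $\tau_S^*$), let $w_n\to w$ and let $\alpha<H(w)$. For large $n$ there are continuous (resp. weak\* continuous) affine functions $\ell_n\le H_n$, with uniformly bounded slopes, such that $\liminf\ell_n(w_n)>\alpha$. In particular $\liminf H_n(w_n)\ge H(w)$, and the $H_n$ are uniformly bounded below on bounded sets.*

**Proof.** Choose $\zeta$ with $\langle w,\zeta\rangle-H^*(\zeta)>\alpha$ and a recovery sequence $(\zeta_n)$ for $H^*$ at $\zeta$. Take $\ell_n=\langle\cdot,\zeta_n\rangle-H_n^*(\zeta_n)$. □

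## 2. Primal stability

Let $X,U$ be normed spaces with duals $V,Y$, and let $Z=X\times U$. Put
$$\pi(x,u)=u,\quad L=\ker\pi,\qquad \pi'(v,y)=v,\quad L'=\ker\pi'.$$
Throughout, $F_n,F\in\Gamma_0(Z)$ and $F=\tau_S\text{-}\lim F_n$. The primal functionals are $f_n=F_n(\cdot,0)$ and $f=F(\cdot,0)$. The dual functional $F^*(0,\cdot)$ is the conjugate of the value function $\varphi_F(u)=\inf_xF(x,u)$. We always assume that $f$ is proper. In statements about the dual problem we also assume that $F^*(0,\cdot)$ is proper. For $v\in V$, we write $F-v$ for the function $(x,u)\mapsto F(x,u)-\langle x,v\rangle$.

An *$M$-modification* of $(F_n)$ is a sequence $(G_n)\subset\Gamma_0(Z)$ which slice converges to some $G\in\Gamma_0(Z)$ and satisfies
$$F_n-M\le G_n\le F_n+M\quad\text{for all }n.$$
The same inequalities then hold for the limits and for the conjugates. A *bounded modification* is an $M$-modification for some $M$. When we construct $G_n$ only for large $n$, we take $G_n=F_n$ for the other indices.

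We call $(G_n)$ *primally stable* if $G_n(\cdot,0)$ is eventually proper and $\tau_S$-converges to $G(\cdot,0)$. We call it *dually stable* if $G_n^*(0,\cdot)$ is eventually proper and $\tau_S^*$-converges to $G^*(0,\cdot)$.

The first two conditions say that the infeasibility of a convergent sequence can be reversed and amplified at bounded cost.

**(P)** If $z_n\to z\in L$ and $\limsup F_n(z_n)<+\infty$, there are $R>0$ and nonnegative numbers $t_n\to0$ such that, for large $n$,
$$-\pi z_n\in t_n\,\pi(S_R(F_n)).$$

**(D)** If $\zeta_n\to\zeta\in L'$ and $\limsup F_n^*(\zeta_n)<+\infty$, there are $R>0$ and nonnegative numbers $t_n\to0$ such that, for large $n$,
$$-\pi'\zeta_n\in t_n\,\pi'(S_R(F_n^*)).$$

For the third condition, let $N\subset\mathbb N$ be infinite. We say that a nonempty set $E$ *captures* $(p_n)_{n\in N}$ if $D(\operatorname{conv}\{p_n:n\in N'\},E)=0$ for every infinite $N'\subset N$. This implies
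$$\limsup_{n\in N}\langle p_n,\zeta\rangle\le\sigma_E(\zeta)\quad\text{for all }\zeta\in Z^*. \tag{2}$$

**(C)** Let $E\subset Z$ be closed, bounded and convex, with $\sup_EF<+\infty$. Suppose that $E$ captures a bounded sequence $(p_n)_{n\in N}\subset L$ with $\sup_{n\in N}F_n(p_n)<+\infty$. Then for each $v\in\operatorname{dom}f^*$ there is $c\in\mathbb R$ such that
$$L\cap\overline{(1-t)E+t[F-v\le c]}\neq\emptyset\quad\text{for all }t\in(0,1).$$

Simple criteria for (C) are given in Proposition 2.6. We start with a test for slice convergence which is essentially that of [1].

**Lemma 2.1.** *Let $h_n,h\in\Gamma_0(X)$, and assume that $h$ has recovery sequences at every point. Then $h=\tau_S\text{-}\lim h_n$ if and only if, for every $v\in\operatorname{dom}h^*$ and every bounded sequence $(x_n)$,*
$$\liminf\,(h_n(x_n)-\langle x_n,v\rangle)\ge-h^*(v). \tag{3}$$

**Proof.** If $(v_n)$ is a recovery sequence for $h^*$ at $v$, then $h_n(x_n)\ge\langle x_n,v_n\rangle-h_n^*(v_n)$ gives (3).

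Conversely, assume (3) and fix $v\in\operatorname{dom}h^*$. There are $k$ and points $a_n$ such that $\|a_n\|\le k$ and $h_n(a_n)-\langle a_n,v\rangle\le k$ for large $n$. Let $R>k$ and $m_n=(h_n+i_{RB_X})^*(v)$. By (3), $\limsup m_n\le h^*(v)$. Since $i_{RB_X}$ is continuous at $a_n$, the Fenchel–Rockafellar formula provides $v_n$ with
$$m_n=h_n^*(v_n)+R\|v-v_n\|\ge-k+(R-k)\|v-v_n\|.$$
Thus $\limsup h_n^*(v_n)\le h^*(v)$ and $\limsup\|v-v_n\|\le(h^*(v)+k)/(R-k)$. As $R$ is arbitrary, the distance from $(v,h^*(v))$ to $\operatorname{epi}h_n^*$ tends to $0$. Proposition 1.1 applies. □

**Lemma 2.2.** *Let $(G_n)$ be a bounded modification of $(F_n)$, with limit $G$. Under (P), $G(\cdot,0)$ has recovery sequences at every point. Under (D), so does $G^*(0,\cdot)$.*

**Proof.** Let $(G_n)$ be an $M$-modification, and let $(z_n)$ be a recovery sequence for $G$ at $z\in L\cap\operatorname{dom}G$. By (P), $-\pi z_n=t_n\pi w_n$ with $w_n\in S_R(F_n)$ and $t_n\to0$. The points $q_n=(z_n+t_nw_n)/(1+t_n)$ lie in $L$, converge to $z$, and satisfy
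$$G_n(q_n)\le\frac{G_n(z_n)+t_n(R+M)}{1+t_n}.$$
The dual argument is identical. □

To prove the converse we lower each function at a single point. The resulting epigraph is conical near that point, so short, almost horizontal segments issuing from it can be prolonged.

**Lemma 2.3.** *Let $H_n\to H$ for $\tau_S$ or for $\tau_S^*$. Let $z_n\to z$, $\alpha<H(z)$, and $H_n(z_n)\le\alpha+M$ for large $n$. Define $\tilde H_n$ and $\tilde H$ by*
$$\operatorname{epi}\tilde H_n=\overline{\operatorname{conv}}\,(\operatorname{epi}H_n\cup\{(z_n,\alpha)\}),\qquad \operatorname{epi}\tilde H=\overline{\operatorname{conv}}\,(\operatorname{epi}H\cup\{(z,\alpha)\}),$$
*with weak\* closures in the dual case.*

*(i) One has $H_n-M\le\tilde H_n\le H_n$ for large $n$, $\tilde H(z)=\alpha$, and $\tilde H_n\to\tilde H$ in the same topology.*

*(ii) Let $q_n\to z$ with $\limsup\tilde H_n(q_n)\le\alpha$, and put $\epsilon_n=\|q_n-z_n\|+(\tilde H_n(q_n)-\alpha)^+$. If $\tau_n\in(0,1]$ and $\epsilon_n/\tau_n\to0$, then the points $w_n=z_n+\tau_n^{-1}(q_n-z_n)$ converge to $z$ and $\limsup H_n(w_n)\le\alpha+M$.*

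**Proof.** By Lemma 1.2, $H(z)\le\alpha+M$, and $H_n(z_n)>\alpha$ eventually.

Let $(q,\beta)\in\operatorname{epi}\tilde H$. It is the limit (weak\* in the dual case) of a net $(1-t_i)(z,\alpha)+t_i(a_i,\gamma_i)$, where $(a_i,\gamma_i)\in\operatorname{epi}H$ and $t_i\to t$ in $[0,1]$. Suppose that $t<\tau\le1$ or that $\tau=1$. Then the points
$$(1-t_i/\tau)(z,H(z))+(t_i/\tau)(a_i,\gamma_i)$$
eventually belong to $\operatorname{epi}H$. Passing to the limit gives
$$H\big(z+\tau^{-1}(q-z)\big)\le\alpha+\tau^{-1}(\beta-\alpha)+(1-t/\tau)(H(z)-\alpha). \tag{4}$$
If $\ell\le H$ is affine and continuous (weak\* continuous in the dual case), the same net gives $\beta-\ell(q)\ge(1-t)(\alpha-\ell(z))$, that is,
$$t(\ell(z)-\alpha)\le\beta-\alpha+\ell(z)-\ell(q). \tag{5}$$

(i) The epigraph of $H_n-M$ contains $\operatorname{epi}H_n$ and $(z_n,\alpha)$, which proves the inequalities. Likewise $\tilde H\ge H-(H(z)-\alpha)$, so $\tilde H(z)=\alpha$.

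By (4), the point $(q,\beta+(\tau-t)(H(z)-\alpha))$ belongs to $\operatorname{conv}(\operatorname{epi}H\cup\{(z,\alpha)\})$. Let $\tau\downarrow t$, or take $\tau=1$ if $t=1$. We find that $\operatorname{epi}\tilde H$ is the *norm* closure of this convex hull, in the dual case as well. Hence $\operatorname{epi}\tilde H\subset\liminf\operatorname{epi}\tilde H_n$. Moreover
$$\tilde H_n^*=\max(H_n^*,\langle z_n,\cdot\rangle-\alpha),\qquad\tilde H^*=\max(H^*,\langle z,\cdot\rangle-\alpha),$$
so every recovery sequence for $H^*$ is one for $\tilde H^*$. Proposition 1.1 gives the convergence.

(ii) For large $n$, apply the first part of the proof to $H_n$, $z_n$ and the point $(q_n,\max(\alpha,\tilde H_n(q_n)))$. Call $t_n$ the resulting value of $t$. With the minorants of Lemma 1.2, (5) gives $t_n\le k\epsilon_n$ for a constant $k$. Thus $t_n<\tau_n$ eventually, and (4) gives $H_n(w_n)\le\alpha+\epsilon_n/\tau_n+M$. Finally, $\|w_n-z_n\|\le\epsilon_n/\tau_n$. □

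**Lemma 2.4.** *Let $M>0$. If every $M$-modification of $(F_n)$ is primally stable, then (P) holds. If every $M$-modification is dually stable, then (D) holds.*

**Proof.** Let $z_n\to z\in L$ with $\limsup F_n(z_n)<+\infty$. Then $F(z)$ is finite. Since $(F_n)$ itself is primally stable, there is a recovery sequence $(p_n)\subset L$ at $z$. Fix $\theta\in(0,1)$ so small that $z_n'=(1-\theta)p_n+\theta z_n$ satisfies
$$\limsup F_n(z_n')<F(z)+M/2.$$
Lemma 2.3, applied to $(z_n')$ with $\alpha=F(z)-M/2$, produces an $M$-modification $(\tilde F_n)$. Its stability gives points $q_n\in L$ with $q_n\to z$ and $\limsup\tilde F_n(q_n)\le\alpha$.

Take $\tau_n=\sqrt{\epsilon_n}+1/n$ in Lemma 2.3 (ii). For some $R$ and all large $n$ we obtain $w_n\in S_R(F_n)$ with $q_n=(1-\tau_n)z_n'+\tau_nw_n$. Applying $\pi$ yields
$$-\pi z_n=\frac{\tau_n}{\theta(1-\tau_n)}\,\pi w_n,$$
which proves (P).

For (D), repeat the argument with $H_n=F_n^*$, $L'$ and $\pi'$. By Proposition 1.1, the functions $G_n=\tilde H_n^*$ form an $M$-modification of $(F_n)$, and $G_n^*=\tilde H_n$. □

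**Theorem 2.5.** *Every bounded modification of $(F_n)$ is primally stable if and only if (P) and (C) hold.*

**Proof.** Subtracting a fixed $v\in V$ from all the functions preserves slice convergence, modifications and primal stability. We may therefore take $v=0$ when checking (3) or (C) for a given $v$.

*Sufficiency.* Let $(G_n)$ be an $M$-modification with limit $G$, and put $g_n=G_n(\cdot,0)$, $g=G(\cdot,0)$. By Lemma 2.2, $g$ has recovery sequences, so $g_n$ is eventually proper. We check (3) at $v=0\in\operatorname{dom}g^*=\operatorname{dom}f^*$. Let $N$ be infinite and let $(p_n)_{n\in N}\subset L\cap\rho B_Z$ satisfy $G_n(p_n)\le a$. It suffices to prove that $\inf g\le a$.

Fix $\epsilon>0$ and set $E=[G\le a+\epsilon]\cap(\rho+1)B_Z$. Applying (1) to the sets $\operatorname{conv}\{p_n:n\in N'\}\times\{a\}$, we see that $E$ is nonempty and captures $(p_n)$. Let $c$ be given by (C). On $(1-t)E+t[F\le c]$, and hence on its closure,
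$$G\le(1-t)(a+\epsilon)+t(c+M).$$
This closure meets $L$. Letting $t\to0$ and then $\epsilon\to0$ gives $\inf g\le a$.

*Necessity.* Condition (P) follows from Lemma 2.4. Let $E$ and $(p_n)_{n\in N}$ be as in (C), with $v=0$, so that $m=\inf f$ is finite. Choose $b\ge m$ with $F\le b$ on $E$ and $F_n(p_n)\le b$ for $n\in N$.

We first reduce to a separable set. Let $(q_k)$ be dense in $Q=\operatorname{conv}\{p_n:n\in N\}$, and choose $e_k\in E$ with $\|q_k-e_k\|\le2d(q_k,E)$. Put $E_\infty=\overline{\operatorname{conv}}\{e_k:k\in\mathbb N\}\subset E$. Then $d(\cdot,E_\infty)\le2d(\cdot,E)$ on $Q$, so $E_\infty$ captures $(p_n)$.

Let $(e_{k,n})_n$ be a recovery sequence for $F$ at $e_k$. Choose $k(n)\to\infty$ so slowly that, for large $n$,
$$\|e_{k,n}-e_k\|\le1/k(n)\quad\text{and}\quad F_n(e_{k,n})\le b+1\qquad\text{for all }k\le k(n).$$
Let $E_n$ consist of these points $e_{k,n}$, together with $p_n$ if $n\in N$. The sets $E_n$ are uniformly bounded. By (2),
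$$\limsup\sigma_{E_n}(\zeta_n)\le\sigma_{E_\infty}(\zeta)\quad\text{whenever }\zeta_n\to\zeta. \tag{6}$$

Fix $t\in(0,1)$, and choose $\alpha<b$ with $b-m+1<t(b-\alpha)$. Define
$$\operatorname{epi}G_n=\overline{\operatorname{conv}}\,\big(\operatorname{epi}F_n\cup(E_n\times\{\alpha\})\big),\qquad\operatorname{epi}G=\overline{\operatorname{conv}}\,\big(\operatorname{epi}F\cup(E_\infty\times\{\alpha\})\big).$$
Then $F_n-(b+1-\alpha)\le G_n\le F_n$, and likewise for $G$. The set $\liminf\operatorname{epi}G_n$ contains $\operatorname{epi}F$ and every $(e_k,\alpha)$, hence it contains $\operatorname{epi}G$. Also
$$G_n^*=\max(F_n^*,\sigma_{E_n}-\alpha),\qquad G^*=\max(F^*,\sigma_{E_\infty}-\alpha).$$
By (6), recovery sequences for $F^*$ are recovery sequences for $G^*$. Thus $(G_n)$ is a bounded modification with limit $G$, and so it is primally stable.

Since $G_n(p_n)\le\alpha$ for large $n\in N$, Lemma 2.1 gives $\inf_LG\le\alpha$. Choose $q\in L$ with $G(q)\le\alpha+t$ and write
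$$(q,\alpha+t)=\lim_i\big[(1-t_i)(a_i,\alpha)+t_i(w_i,\gamma_i)\big],$$
where $a_i\in E_\infty$, $(w_i,\gamma_i)\in\operatorname{epi}F$ and $t_i\to\bar t$ in $[0,1]$. Then $t_i\gamma_i\to t+\bar t\alpha$. Convexity and lower semicontinuity of $F$ give
$$m\le F(q)\le(1-\bar t)b+t+\bar t\alpha,$$
so $\bar t<t$ by the choice of $\alpha$. For large $i$ put $w_i'=(1-t_i/t)a_i+(t_i/t)w_i$. Then $(1-t)a_i+tw_i'\to q$ and
$$\limsup F(w_i')\le(1-\bar t/t)b+1+(\bar t/t)\alpha\le b+1.$$
This proves (C) with $c=b+2$, which does not depend on $t$. □

We now give criteria for (C). For $K\in\Gamma_0(Z)$ and $s,R>0$, consider the relative interiority condition
$$sB_U\cap\operatorname{span}\pi(\operatorname{dom}K)\subset\pi(S_R(K)). \tag{7}$$

**Proposition 2.6.** *Condition (C) holds in each of the following cases:*

*(i) $X$ is reflexive;*

*(ii) $X$ is complete and $F_n$ satisfies (7) for large $n$, with $s,R$ independent of $n$;*

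*(iii) $F$ satisfies (7).*

**Proof.** Let $E$ and $v$ be as in (C). Since $E$ captures a sequence of points of $L$, we have $\inf_{z\in E}\|\pi z\|=0$.

(i) Take $(x_k,u_k)\in E$ with $u_k\to0$. A subsequence converges weakly to a point $q\in E\cap L$, and $c=(F-v)(q)$ is suitable.

(ii) We claim that for every $z\in\operatorname{dom}F$ with $u=\pi z\ne0$, there is $w\in S_{R+1}(F)$ such that
$$\big\|\pi w+su/\|u\|\big\|\le s/2. \tag{8}$$
Indeed, let $(z_n)$ be a recovery sequence at $z$. By (7), $-s\pi z_n/\|\pi z_n\|\in\pi(S_R(F_n))$ for large $n$. Hence the bounded convex set
$$\big\{w\in RB_Z:\big\|\pi w+su/\|u\|\big\|\le s/4\big\}\times\{R\}$$
eventually meets $\operatorname{epi}F_n$, and (1) proves the claim.

Let $T=\operatorname{conv}(E\cup S_{R+1}(F))$ and $c=\sup_T(F-v)<+\infty$. Given $t\in(0,1)$, choose $a_0\in E$ with $\|\pi a_0\|\le st/2$. As long as $u_k=\pi a_k\ne0$, take $w_k$ given by (8) for $z=a_k$, and set
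$$\tau_k=\frac{\|u_k\|}{s+\|u_k\|},\qquad a_{k+1}=(1-\tau_k)a_k+\tau_kw_k.$$
Then $\|u_{k+1}\|\le\tau_ks/2\le\|u_k\|/2$, so $\sum\tau_k\le t$. Since $\prod(1-\tau_k)\ge1-t$, every $a_k$ belongs to $(1-t)a_0+tT$. If the process stops, it has reached $L$. Otherwise $(a_k)$ is a Cauchy sequence, because $T$ is bounded. As $X$ is complete and $u_k\to0$, it converges to a point of $L$.

(iii) Use the same construction. Now $w_0$ can be chosen with $\pi w_0=-su_0/\|u_0\|$, so that $a_1\in L$. □

For sums, it is enough to modify the two terms separately. Bounded modifications of sequences in $\Gamma_0(X)$ are defined as above.

**Corollary 2.7.** *Let $X$ be reflexive, and let $h_n\to h$ and $k_n\to k$ in $\Gamma_0(X)$ for the slice (that is, Mosco) topology, with $h+k$ proper. The following are equivalent.*

*(a) If $(a_n)$ and $(b_n)$ have the same limit, $\limsup h_n(a_n)<+\infty$ and $\limsup k_n(b_n)<+\infty$, then there are $R>0$ and nonnegative $t_n\to0$ such that*
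$$a_n-b_n\in t_n\big(S_R(k_n)-S_R(h_n)\big)\quad\text{for large }n.$$

*(b) For all bounded modifications $\tilde h_n\to\tilde h$ of $(h_n)$ and $\tilde k_n\to\tilde k$ of $(k_n)$, one has $\tilde h+\tilde k=\tau_S\text{-}\lim(\tilde h_n+\tilde k_n)$.*

**Proof.** Put $F_n(x,u)=h_n(x)+k_n(x+u)$, so that $F_n^*(v,y)=h_n^*(v-y)+k_n^*(y)$. By Proposition 1.1 and a linear change of variables, this sequence slice converges. So does the one built from $\tilde h_n,\tilde k_n$. By Lemma 1.2 each term is bounded below along convergent sequences, so (a) implies (P). Then (b) follows from Theorem 2.5 and Proposition 2.6.

Conversely, let $a_n,b_n\to x$ be as in (a). Use Lemma 2.3 to lower $h_n$ at $a_n$ to $h(x)-1$, and $k_n$ at $b_n$ to $k(x)-1$. By (b) there is a recovery sequence $(q_n)$ for $\tilde h+\tilde k$ at $x$. By Lemma 1.2 it is a recovery sequence for each term. Apply Lemma 2.3 (ii) to both terms with a common $\tau_n\to0$. For some $R$ and large $n$,
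$$a_n'=a_n+\tau_n^{-1}(q_n-a_n)\in S_R(h_n),\qquad b_n'=b_n+\tau_n^{-1}(q_n-b_n)\in S_R(k_n),$$
and $a_n-b_n=\tau_n(1-\tau_n)^{-1}(b_n'-a_n')$. □

**Example 2.8.** Condition (C) does not follow from (P) and (D), even in Banach spaces. Let $X=U=c_0$ and $(Ax)_k=2^{-k}(x_k-x_{k+1})$. Let $A_nx$ be $Ax$ with its $n$-th coordinate replaced by $0$. Let $F_n,F$ be the indicator functions of the graphs of $A_n,A$. Since $\|A_n-A\|\to0$, we have $F=\tau_S\text{-}\lim F_n$.

Both $A$ and $A^*$ are injective, so the sequences occurring in (P) and (D) tend to $0$. Both conditions then follow by rescaling these sequences, because $F_n$ and $F_n^*$ are indicators of subspaces. However, $f=i_{\{0\}}$, while $f_n$ vanishes at $(1,\dots,1,0,\dots)$, with $n$ ones. Thus (3) fails for the first coordinate functional.

## 3. Primal-dual stability

We can now prove the main result.

**Theorem 3.1.** *Let $X,U$ be normed spaces, and let $F=\tau_S\text{-}\lim F_n$ in $\Gamma_0(X\times U)$, with $F(\cdot,0)$ and $F^*(0,\cdot)$ proper. The following are equivalent.*

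*(a) Conditions (P), (D) and (C) hold.*

*(b) For every bounded modification $(G_n)$ of $(F_n)$ with limit $G$, and in particular for $(F_n)$ itself, the functions below are eventually proper and*
$$G(\cdot,0)=\tau_S\text{-}\lim G_n(\cdot,0), \tag{9}$$
$$G^*(0,\cdot)=\tau_S^*\text{-}\lim G_n^*(0,\cdot), \tag{10}$$
$$\overline{\varphi_G}=\tau_S\text{-}\lim\overline{\varphi_{G_n}}, \tag{11}$$
*where the bar denotes the lower semicontinuous hull.*

*If $X$ is reflexive, or if $F$ satisfies (7), condition (C) may be omitted from (a). In all cases, if (P) or (D) fails, then for every $M>0$ some $M$-modification violates (9) or (10).*

**Proof.** Assume (a). Theorem 2.5 gives (9). By Lemma 2.2, $G^*(0,\cdot)$ has recovery sequences at every point. In particular $G_n^*(0,\cdot)=\varphi_{G_n}^*$ is eventually proper. Hence $\overline{\varphi_G}$, and $\overline{\varphi_{G_n}}$ for large $n$, belong to $\Gamma_0(U)$.

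If $\varphi_G(u)<\lambda$, choose $x$ with $G(x,u)<\lambda$. A recovery sequence at $(x,u)$ shows that $(u,\lambda)\in\liminf\operatorname{epi}\overline{\varphi_{G_n}}$. This lower limit is closed, so it contains $\operatorname{epi}\overline{\varphi_G}$. Proposition 1.1 now gives (10) and (11).

Conversely, (b) implies (P) and (C) by Theorem 2.5, and (D) by Lemma 2.4. The last two assertions follow from Proposition 2.6 and Lemma 2.4. □

**Remark 3.2.** The necessity concerns the class of modifications, not an individual sequence. For instance, the constant sequence $F_n(x,u)=i_{[0,+\infty)}(u)$ on $\mathbb R^2$ is stable and violates (P). The theorem says that such stability is destroyed by arbitrarily small modifications.

We next compare our conditions with interiority assumptions. Let
$$U_n=\operatorname{span}\pi(\operatorname{dom}F_n),\qquad V_n=\operatorname{span}\pi'(\operatorname{dom}F_n^*).$$
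Consider the conditions that, for some $s,R>0$ and all large $n$,
$$sB_U\cap U_n\subset\pi(S_R(F_n)), \tag{12}$$
$$sB_V\cap V_n\subset\pi'(S_R(F_n^*)). \tag{13}$$
Relative conditions of this kind are familiar as sufficient conditions (compare [2], [8], [16]). In finite dimension they turn out to be exact.

**Corollary 3.3.** *In the setting of Theorem 3.1, (12) implies (P) and (13) implies (D). The first implication is an equivalence if $\dim X<\infty$, and the second if $\dim U<\infty$. In particular, (12) and (13) together imply (b) when $X$ is complete, and are equivalent to (b) when both spaces are finite dimensional.*

**Proof.** Under (12), condition (P) holds with $t_n=\|\pi z_n\|/s$.

Conversely, assume (P) and $\dim X<\infty$. By Lemma 2.2 there are $R_0>1$ and, for large $n$, points $p_n\in L\cap S_{R_0-1}(F_n)$. The convex set $K_n=\pi(S_{R_0}(F_n))$ contains $0$. Contracting towards $p_n$ with ratio $1/R$ shows that $\pi(S_R(F_n))\subset RK_n$ for $R\ge1$. In particular $K_n$ spans $U_n$. We claim that, for some $\delta>0$ and all large $n$,
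$$-2(K_n\cap\delta B_U)\subset K_n. \tag{14}$$
Otherwise, along a subsequence, there are $z_n\in S_{R_0}(F_n)$ with $\pi z_n\to0$ and $-2\pi z_n\notin K_n$. Since $\dim X<\infty$, we may assume that $z_n\to z\in L$, and then $F(z)\le R_0$. Fill in the missing indices with a recovery sequence at $z$. By (P), for some $R\ge1$ we have $-2\pi z_n\in2t_nRK_n\subset K_n$ eventually, a contradiction.

Let $u\in K_n\setminus\{0\}$. Starting from a small positive multiple of $u$, apply (14) until the norm exceeds $\delta$. The last two points obtained lie on opposite sides of $0$ and have norms greater than $\delta/2$. Hence $\mathbb Ru\cap\frac\delta2B_U\subset K_n$. The convex cone generated by $K_n$ is therefore $U_n$, and (12) holds with $s=\delta/2$ and $R=R_0$.

The dual assertions are proved in the same way. The last sentence follows from Proposition 2.6 and Theorem 3.1. □

The assumptions (24) and (25) of [4, Theorem 3.2] amount to the following. There are $s,R>0$, $\rho\ge0$ and $\lambda>\limsup_n(\inf f_n)$ such that, for all $n$,
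$$sB_U\subset\pi(S_R(F_n))\qquad\text{and}\qquad[f_n\le\lambda]\subset\rho B_X. \tag{15}$$

**Corollary 3.4.** *Let $F=\tau_S\text{-}\lim F_n$ with $f$ proper, and assume (15). Suppose that $X$ is complete or that $F$ satisfies (7). Then $F^*(0,\cdot)$ is proper, and (a) and (b) of Theorem 3.1 hold.*

**Proof.** Condition (12) is clear, and (C) follows from Proposition 2.6. We derive (13) along the lines of [4].

Choose $\lambda_0<\lambda$ such that, for large $n$, there is $a_n$ with $f_n(a_n)\le\lambda_0$. Then $\|a_n\|\le\rho$, and $f_n>\lambda$ on the sphere of centre $a_n$ and radius $2\rho+1$. Outside this sphere, convexity gives
$$f_n(x)\ge\lambda_0+\kappa\|x-a_n\|,\qquad\kappa=\frac{\lambda-\lambda_0}{2\rho+1}.$$
Together with Lemma 1.2, this yields $f_n\ge\kappa\|\cdot\|-k$ for some $k$ and all large $n$.

Let $\|v\|\le\kappa$. The convex function $u\mapsto\inf_x(F_n(x,u)-\langle x,v\rangle)$ is bounded above near $0$ and is at least $-k$ at $0$. It therefore has a subgradient $y$ at $0$, and $F_n^*(v,y)\le k$. On the other hand, (15) gives $F_n^*(v,y)\ge s\|y\|-R\kappa-R$. Thus $y$ is bounded independently of $n$ and $v$, which proves (13).

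For $v=0$ we obtain a bounded sequence $(y_n)$ with $F_n^*(0,y_n)\le k$. Let $y$ be a weak\* cluster point. Testing along recovery sequences for $F$ gives $F^*(0,y)\le k$, so $F^*(0,\cdot)$ is proper. Corollary 3.3 and Theorem 3.1 complete the proof. □

**Example 3.5.** The proviso in Corollary 3.4 is absent from [4], but it cannot be dropped. Let $X$ be any incomplete normed space, with completion $\hat X$, and take $\xi\in\hat X\setminus X$ of norm $1$. Let $U=\hat X/\mathbb R\xi$, with quotient map $Q$. Let $F_n,F$ be the indicator functions of
$$E_n=\{(x,u):x\in B_X,\ \|u-Qx\|\le1/n\},\qquad E=\{(x,Qx):x\in B_X\}.$$
Since $F_n\le F$ and $F_n^*(v,y)=F^*(v,y)+\|y\|/n$, we have $F=\tau_S\text{-}\lim F_n$. The set $Q(B_X)$ is dense in $B_U$, so (15) holds.

However, $Q$ is injective on $X$, so $f=i_{\{0\}}$. Choose $x_n\in B_X$ with $\|x_n-\xi\|\le1/n$, and $v\in V=\hat X^*$ with $\langle\xi,v\rangle=1$. Then
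$$f_n(x_n)-\langle x_n,v\rangle\to-1<0=-f^*(v).$$
By Lemma 2.1, $(f_n)$ does not slice converge to $f$. The proof of [4, Lemma 2.5] uses the duality formula for the limit function $F$ as well as for the $F_n$, and this is the step that fails here.

## 4. Example of application

We show that in infinite dimension (P) and (D) are strictly weaker than (12) and (13), even in Hilbert spaces.

Let $\Omega$ be a bounded open subset of a Euclidean space, and let $X=L^2(\Omega;\mathbb R^d)$ be the space of controls. Let $C_n$ and $A_n$ be uniformly bounded measurable fields of $m\times d$ and $k\times d$ matrices, converging almost everywhere to $C$ and $A$. They act on $X$ by multiplication. Put $T_nx=(C_nx,A_nx)$ and $Tx=(Cx,Ax)$. Let $J_n\to J$ for the slice topology in $\Gamma_0(L^2(\Omega;\mathbb R^m))$, and assume that $J_n$ and $J_n^*$ are bounded above on each bounded set, uniformly in $n$. We consider the problems
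$$\text{minimize }J_n(C_nx)\quad\text{subject to }A_nx=0.$$

For instance, take $m=1$, $z_d\in L^2(\Omega)$, positive numbers $\epsilon_n\to0$, and
$$J_n(h)=\tfrac12\|\eta-z_d\|^2+\tfrac12\|h\|^2,$$
where the state $\eta$ is the weak solution of $-\epsilon_n\Delta\eta+\eta=h$ with the homogeneous Neumann condition. The solution operators are self-adjoint contractions converging strongly to the identity. Hence $(J_n)$ converges in the sense of Mosco, and the required bounds hold.

We use the perturbation functions
$$F_n(x,u',u'')=J_n(C_nx+u')+i_{\{0\}}(A_nx+u''),$$
whose conjugates, for $y=(y',y'')$, are
$$F_n^*(v,y)=J_n^*(y')+i_{\{0\}}(v-T_n^*y).$$
Define $F$ in the same way from $J,C,A$. Both $T_n\to T$ and $T_n^*\to T^*$ strongly. Recovery sequences for $F$ and $F^*$ are therefore obtained from those for $J$ and $J^*$, by adjusting $(u',u'')$ and $v$ respectively. Thus $F=\tau_S\text{-}\lim F_n$. Both limit problems are feasible at $0$.

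**Proposition 4.1.** *The sequence $(F_n)$ is primally and dually stable if and only if the pointwise ranks satisfy*
$$\operatorname{rank}A_n\to\operatorname{rank}A\quad\text{and}\quad\operatorname{rank}T_n\to\operatorname{rank}T\quad\text{in measure}. \tag{16}$$
*In that case (9), (10) and (11) hold for every bounded modification.*

**Proof.** We first show that (16) is equivalent to the following inclusions in $L^2$:
$$\ker A\subset\liminf\ker A_n,\qquad\ker T^*\subset\liminf\ker T_n^*. \tag{17}$$
Let $P_n(\omega)$ and $P(\omega)$ be the orthogonal projections onto $\ker A_n(\omega)$ and $\ker A(\omega)$. Suppose that the ranks converge in measure. Then every subsequence has a further subsequence along which, almost everywhere, the ranks are eventually equal and hence $P_n\to P$. By dominated convergence $P_nx\to Px$ for all $x\in X$, which gives the first inclusion.

Conversely, apply that inclusion to the columns of $P$. With the Frobenius norm, we get $\int_\Omega|(I-P_n)P|^2\to0$. Since
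$$|(I-P_n)P|^2\ge\operatorname{rank}A_n-\operatorname{rank}A,$$
the set where $\operatorname{rank}A_n>\operatorname{rank}A$ has measure tending to $0$. So does the set where the opposite strict inequality holds, by lower semicontinuity of the rank. The same argument applies to $T_n^*$.

The primal and dual functionals have domains $\ker A_n$ and $\ker T_n^*$, and likewise in the limit. Hence stability implies (17).

Now assume (17), and let $z_n\to z=(x,0)$ be as in (P). Then $x\in\ker A$, so there are $p_n\in L\cap\operatorname{dom}F_n$ converging to $z$. Put
$$t_n=\|p_n-z_n\|+1/n,\qquad w_n=(p_n-z_n)/t_n.$$
The domain of $F_n$ is a linear subspace, and $F_n$ is bounded above on its unit ball, uniformly in $n$. Thus $w_n\in S_R(F_n)$ for some $R$ and all large $n$, and $-\pi z_n=t_n\pi w_n$. This proves (P). The same reasoning with $F_n^*$ proves (D). Since $X$ is reflexive, Theorem 3.1 applies. □

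In this example, (12) would make $A_n$ open onto its range, which would then be closed. Likewise (13) would force $T_n^*$ to have closed range. Take
$$\Omega=(0,1),\qquad A_n(\omega)=\omega\,(1,\tfrac1n,0),\qquad C_n(\omega)=\omega\,(0,1,\tfrac1n).$$
The ranks in (16) are constantly $1$ and $2$, so all the conclusions of Theorem 3.1 hold. Yet neither range is closed, for any $n$. Moreover, every nonempty sublevel set of $f_n$ is invariant under translation by the infinite dimensional space $\ker T_n$. Thus both assumptions in (15) fail, as do (12) and (13).
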